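# The Price of Parameterized Actions in Model-based Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many model calls are needed to plan in a Parameterized Action Markov Decision Process (PAMDP) with affine dynamics and concave rewards. At a fixed horizon, polynomially many calls suffice if any one of three ingredients is absent: discrete choices, continuous parameters, or noise. With all three present, we prove that the dimension-free complexity is $K^{\Theta(\epsilon^{-2H})}$ for $K$ discrete actions, horizon $H$ and accuracy $\epsilon$. For smooth rewards it is $K^{\Theta(\epsilon^{-(H+1)})}$. Both are cases of one formula, which gives the logarithm of the complexity for every parameter dimension and Hölder exponent, up to a factor depending only on $H$. A new planner, Guess, Ascend and Select (GAS), attains the upper bound. The lower bound holds for every algorithm, even under contracting dynamics.

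## 1 Introduction

In many reinforcement learning (RL) problems, an agent must decide both what to do and how to do it. A warehouse picks a supplier and a vector of order quantities, and a robot picks a skill and its arguments. PAMDPs (Masson et al., 2016) model such problems by attaching continuous parameters to each discrete action.

Zhang et al. (2024) brought model-based RL to this setting with DLPA, which learns a model and plans in it by sampling discrete actions and refining their parameters. Their guarantee assumes Lipschitz, contracting dynamics. It is stated in terms of the planner's own errors, including the number of discrete actions it gets wrong. This leaves two questions open. How much planning makes those errors small? And is a hybrid action space any harder than its two parts?

Without further structure the second question is uninformative, because the continuous part alone is already global optimization. We therefore study the case most favorable to planning, where the return is concave in the parameters once the discrete actions are fixed. One might expect the cost to be that of concave optimization times the number of discrete action sequences. We show that it is exponentially larger. The table gives the number of model calls at fixed $H$, in the worst case over dimensions.

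| Discrete choice | Parameters | Noise | Model calls |
|---|---|---|---|
| yes | no | yes | $\mathrm{poly}(K/\epsilon)$ |
| no | yes | yes | $\mathrm{poly}(1/\epsilon)$ |
| yes | yes | no | $K^{H+1}\,\mathrm{poly}(1/\epsilon)$ |
| yes | yes | yes | $K^{\Theta(\epsilon^{-2H})}$ **(this paper)** |

Our contributions are:

1. We give a planner that finds a globally near-optimal closed-loop action with a number of calls bounded independently of the state and parameter dimensions.
2. We prove matching lower bounds for every number of actions, dimension and Hölder exponent.
3. We show that one binary decision and additive noise of size $O(\epsilon)$ already force a cost that is doubly exponential in $H$.
4. We find the leading term, $dH/2$, of the exponent of $1/\epsilon$ in fixed parameter dimension $d$.

## 2 Background

### 2.1 Parameterized Action Markov Decision Processes

At steps $t=0,\dots,H$, where $H\ge1$, the agent observes a state $s_t$ in a Euclidean space $S_t$, starting from $s_0=0$. It picks $k_t\in\{1,\dots,K\}$ and $z_t\in Z=[-1,1]^d$, and receives $R_t(s_t,k_t,z_t)$.

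Each $\mathbb R^n$ carries the averaged inner product $\langle x,y\rangle=\frac1n\sum_i x_iy_i$, with norm $|\cdot|$, so $Z$ has radius one. On a product of spaces the squared norms add, and $\top$ denotes the adjoint.

**Definition 2.1.** For $\nu\in[0,1]$, a PAMDP is *$\nu$-concave* if the following hold.

- The transition is $s_{t+1}=As_t+Bz_t+u$. The triple $(A,B,u)$ is drawn afresh from a law $T_t(k_t)$, and $\|A\|,\|B\|,|u|\le1$.
- For each $t$ and $k$, the reward is a concave, 1-Lipschitz function $R$ of $y=(s,z)\in S_t\times\mathbb R^d$, with $|R(0)|\le1$ and
$$2R(y)-R(y+h)-R(y-h)\le 2|h|^{1+\nu}\quad\text{for all }y,h.\tag{1}$$

For $\nu=0$, condition (1) is automatic. For $\nu=1$, it says that the gradient is 2-Lipschitz. The optimal values are given by $V_{H+1}=0$ and
$$Q_t(s,k,z)=R_t(s,k,z)+\mathbb E\,V_{t+1}(As+Bz+u),\qquad V_t(s)=\max_{k,\,z\in Z}Q_t(s,k,z).$$

### 2.2 Model Predictive Control

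A receding-horizon controller consults its model, executes one action, and plans again. A *model call* at any $(t,s,k,z)$ returns the reward, a supergradient of it, and, if $t<H$, a fresh draw from $T_t(k)$. This is the information obtained by sampling a reparameterized model and differentiating through it.

An *$\epsilon$-planner* is a randomized algorithm whose output satisfies $\mathbb E[V_0(0)-Q_0(0,k,z)]\le\epsilon$ on every instance. The first action of an $\epsilon$-optimal policy meets this condition, and a model call can simulate an environment step. Our lower bounds therefore also bound the sample complexity of every RL algorithm.

## 3 Related Work

Work on PAMDPs has concentrated on algorithms, both model-free (Masson et al., 2016; Hausknecht & Stone, 2016) and model-based (Zhang et al., 2024; Cilan et al., 2026). Alvo et al. (2026) study gradient estimators for hybrid policies. We know of no earlier sharp bound for planning in the class of Definition 2.1.

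For finite action sets, sparse sampling removes the dependence on the state space (Kearns et al., 2002). See Beck et al. (2023) and Belomestny (2026) for later upper and lower bounds. For convex multistage problems, Lan & Zhou (2021) use nested stochastic approximation with $O(\epsilon^{-2H})$ scenarios, and Şen et al. (2026) apply multilevel methods to related nested objectives. Basu et al. (2023) bound the oracle complexity of deterministic mixed-integer convex optimization. It is classical that integer recourse destroys convexity (Schultz, 1993), and the iteration bounds of Zhang & Sun (2022) for multistage mixed-integer problems are exponential in the state dimension. Our upper bound does not depend on that dimension, and our lower bounds are not tied to an algorithm.

We borrow several ideas. The nesting of approximate supergradients is from Lan & Zhou (2021). We combine it with multilevel Monte Carlo (Giles, 2008) and the treatment of Hölder smoothness in Nesterov (2015). Guessing labels and validating the resulting candidates is familiar from learning theory (Ben-David et al., 2009; Hopkins et al., 2022). Hidden bumps go back to Nemirovski & Yudin (1983), and Theorem 5.6 uses the approximation method of Dudley (1974). The main new ingredient is a construction that amplifies the nonconcavity of one discrete decision at exactly the rate that guessing can handle.

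## 4 Guess, Ascend and Select with Parameterized Actions

### 4.1 Ascent with Guessed Discrete Actions

**Shadow trajectories.** The function $Q_t$ need not be concave in $z$, because later discrete actions react to $z$. Imagine a second agent, the *shadow*, that experiences the same noise and acts optimally. If we copy its discrete actions, they no longer depend on our parameters. The remaining problem is then concave and has the same optimal value.

**Nested ascent.** We solve this problem by projected gradient ascent. Each gradient is estimated by sampling successor states and solving their problems recursively. When rewards are smooth, most successors need only a coarse solution.

**Guessing.** The shadow is unknown, so we guess its discrete action uniformly at each sampled successor. A trial with $n$ guesses is entirely correct with probability $K^{-n}$, and $n$ is bounded independently of the dimensions.

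### 4.2 Selection among Candidates

Repeated trials, started from a coarse net of $Z$, give a finite list that contains a good action. GAS treats this list as a discrete action set and selects from it by sparse sampling, building a new list at each successor. Appendix A gives the full procedure.

## 5 Analysis

This section states the results. Their proofs are in Appendix B.

**Definition 5.1.** Let $N=N(\epsilon,K,d,H,\nu)$ be the least worst-case number of model calls of an $\epsilon$-planner for $\nu$-concave PAMDPs, with no restriction on the state dimensions. Put
$$p=\frac{2(H+\nu)}{1+\nu},\qquad b=\min\{d,\lfloor\log_2K\rfloor\},\qquad \Phi=d\log\Big(1+\frac{b}{d\,\epsilon^{p}}\Big),$$
with $\Phi=0$ when $d=0$.

**Theorem 5.2.** *For every $H\ge1$ there are $c,C,\epsilon_0>0$ such that, for all $\nu\in[0,1]$, $K\ge2$, $d\ge1$ and $\epsilon\le\epsilon_0$,*
$$c\,(\log K+\Phi)\ \le\ \log N\ \le\ C\,(\log K+\Phi).$$
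*GAS attains the upper bound. The lower bound holds even if $A=0$ and the transitions are known and independent of the discrete action.*

For intuition, suppose that a final binary decision bets on the sign of one noisy, randomly chosen coordinate of $z$. Betting optimally earns a convex quadratic bonus. This bonus can cancel the curvature of a concave reward and expose an arbitrary landscape underneath. The Lipschitz condition limits the bonus to order $d^{-1/2}$. However, each intermediate step can pay the agent to copy and magnify a random block of its previous parameter. For $\nu=0$, this raises the bonus to order $d^{-1/(2H)}$.

Theorem 5.2 has three consequences:

1. If $d\ge\epsilon^{-p}\log_2K$, then $N=K^{\Theta(\epsilon^{-p})}$.
2. Smoothness lowers $p$ from $2H$ to $H+1$, but does not remove the exponential.
3. If $d\le\epsilon^{1-p}$, then $\log N=\Theta(\log K+d\log(1/\epsilon))$, the same order as for a grid search that ignores concavity.

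Since $A=0$, the hard instances satisfy the contraction assumption of Zhang et al. (2024) with constant zero. For comparison we record the three easy cases, which are essentially known.

**Proposition 5.3.** *For fixed $H$, if $K=1$ or $d=0$, then $N\le\mathrm{poly}(K/\epsilon)$. If instead, for each $t$ and $k$, the matrices $A,B$ are deterministic and $u$ stays within $\epsilon/(8H^2)$ of a fixed vector, then $K^{H+1}\mathrm{poly}(H/\epsilon)$ calls suffice.*

At fixed $H$, raising this noise level by a constant factor produces the exponential cost. The constants in the next theorem do not depend on $H$.

**Theorem 5.4.** *Let $K=2$ and $\nu=0$. Let $m\ge2$ be an integer, $d\ge m^H$ and $\epsilon=10^{-5}m^{-1/2}$. Every $\epsilon$-planner needs at least $\frac34\exp(m^H)-1$ calls. This holds even if $A=0$, $B$ is deterministic, $|u|\le10^5\epsilon$, and the discrete action matters only at the last step.*

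The difficulty persists when the whole model is given explicitly.

**Corollary 5.5.** *For some absolute constant $\epsilon>0$, finding an $\epsilon$-optimal first action in an explicitly given $0$-concave PAMDP is NP-hard. This holds with $K=2$ and $H=\log_2d$, when there are only $2d$ discrete action sequences.*

In fixed dimension, the exponent is determined up to a term independent of $d$.

**Theorem 5.6.** *Fix $K\ge2$, $d\ge1$, $H$ and $\nu$. As $\epsilon\to0$,*
$$\Omega(\epsilon^{-dH/2})\le N\le\epsilon^{-dH/2-2H-2-o(1)}.$$

## 6 Conclusion

We have characterized the cost of planning in concave PAMDPs. Under noise, combining discrete actions with continuous parameters is exponentially more expensive than handling either alone. Concavity, smoothness and contraction therefore cannot give any planner a general polynomial guarantee.

These are worst-case results and do not predict performance on particular benchmarks. The upper bounds require affine dynamics. The doubly exponential lower bound requires a dimension exponential in $H$, and the best dependence on $H$ of the constants in Theorem 5.2 remains open.

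## References

- Alvo, M., Russo, D., and Kanoria, Y. Policy optimization in hybrid discrete-continuous action spaces via mixed gradients. arXiv:2605.14297, 2026.
- Basu, A., Jiang, H., Kerger, P., and Molinaro, M. Information complexity of mixed-integer convex optimization. arXiv:2308.11153, 2023.
- Beck, C., Jentzen, A., Kleinberg, K., and Kruse, T. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.
- Belomestny, D. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.
- Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. COLT, 2009.
- Berman, P. and Karpinski, M. On some tighter inapproximability results. ICALP, 1999.
- Cilan, A., Muhacıroğlu, İ. M., and Bekar, Ü. C. Latent imagination for parameterized action spaces. arXiv:2611.15744, 2026.
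- Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.
- Giles, M. B. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- Hausknecht, M. and Stone, P. Deep reinforcement learning in parameterized action space. ICLR, 2016.
- Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. Realizable learning is all you need. COLT, 2022.
- Kearns, M., Mansour, Y., and Ng, A. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
- Lan, G. and Zhou, Z. Dynamic stochastic approximation for multi-stage stochastic optimization. Math. Programming, 2021.
- Masson, W., Ranchod, P., and Konidaris, G. Reinforcement learning with parameterized actions. AAAI, 2016.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nesterov, Y. Universal gradient methods for convex optimization problems. Math. Programming, 2015.
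- Schultz, R. Continuity properties of expectation functions in stochastic integer programming. Math. Oper. Res., 1993.
- Şen, B., Hu, Y., and Kuhn, D. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.
- Zhang, R., Fu, H., Miao, Y., and Konidaris, G. Model-based reinforcement learning for parameterized action spaces. ICML, 2024.
- Zhang, S. and Sun, X. A. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. Math. Programming, 2022.

## A Algorithm

Let $\beta=4H+2$. For each level $\ell=0,1,\dots$ put
$$\rho_\ell=2^{-\ell},\qquad \epsilon_\ell=\rho_\ell^{1+\nu},\qquad \tau_\ell=\rho_\ell^{\nu},\qquad \alpha_\ell=\rho_\ell^{1-\nu}/(4\beta).$$
Subscripts $s$ and $z$ denote the two components of a vector in $S_t\times\mathbb R^d$, and $\Pi_Z$ is the projection onto $Z$. For $\delta<1$ we use a $\delta$-net of $Z$ with at most $(3/\delta)^d$ points. For $\delta=1$ we use $\{0\}$.

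**Algorithm 1: Ascend$(t,s,k,\ell)$.** By default, $z^1=0$ and $m=4^\ell$. For $i=1,\dots,m$:

1. Obtain a supergradient $r^i$ of the reward at $(t,s,k,z^i)$.
2. Form $\hat g^i$ from independent *samples*. A sample draws $(A,B,u)\sim T_t(k)$, sets $s'=As+Bz^i+u$ and $M=[A\ B]$, and guesses $k'$ uniformly. Within a sample, $q_j$ is the slope returned by a fresh call to Ascend$(t+1,s',k',j)$, and $q_{-1}=0$.
   - If $t=H$, set $\hat g^i=r^i$.
   - If $t=H-1$, add to $r^i$ the average of $M^\top q_\ell$ over $\lceil4^{\nu\ell}\rceil$ samples.
   - If $t\le H-2$, add to $r^i$, for each $j=0,\dots,\ell$, the average of $M^\top(q_j-q_{j-1})$ over $\lceil2^{(2\nu+1)(\ell-j)}\rceil$ samples.
3. Set $z^{i+1}=\Pi_Z(z^i+\alpha_\ell\hat g^i_z)$.

Return the parameter $\bar z=\frac1m\sum_{i=1}^m z^{i+1}$ and the slope $q=\frac1m\sum_{i=1}^m\hat g^i_s$.

**Algorithm 2: GAS$(t,s)$** with accuracy $\epsilon\le1/3$. For $d\geq1$, let $X=b/(d\epsilon^p)$.

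1. If $d=0$ or $X\ge1/\epsilon$, let the list $\mathcal L$ contain all $(k,z)$ with $z$ in an $\epsilon$-net.
2. Otherwise let $\delta=\max\{1,X\}^{-1/2}$, and let $\ell$ be least with $\epsilon_\ell\le\epsilon$.
   - A *trial* guesses $k$ uniformly, runs Ascend$(t,s,k,\ell)$ from a given $z^1$ with $m=\lceil\delta^24^\ell\rceil$, and adds $(k,\bar z)$ to $\mathcal L$. Its total number of guesses, $n$, is deterministic.
   - Run $\lceil K^n\log(1/\epsilon)\rceil$ trials from each point $z^1$ of a $\delta$-net.
3. For each action in $\mathcal L$, let $\hat Q$ be its reward plus, if $t<H$, the average value returned by GAS$(t+1,s')$ over $\lceil\epsilon^{-2}\log(2|\mathcal L|)\rceil$ fresh successors $s'$.
4. Return an action maximizing $\hat Q$, and the value $\hat V=\max\hat Q$.

## B Proofs

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $H$. A vector $g$ is an *$e$-supergradient* of $f$ at $y$ if $f(y')\le f(y)+\langle g,y'-y\rangle+e$ for all $y'$. We call $f$ *regular* if it is concave and $C$-Lipschitz on the whole space and satisfies (1) with $\beta|h|^{1+\nu}$ on the right.

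### B.1 The shadow problem

**Lemma B.1.** *Let $f$ be regular, with supergradient $g$ at $y$. Then*
$$f(y+h)\ge f(y)+\langle g,h\rangle-\beta|h|^{1+\nu}.$$
*For $e>0$, every $e$-supergradient $g'$ at $y$ satisfies $|g'-g|\le(1+\beta)e^{\nu/(1+\nu)}$.*

*Proof.* For the first claim, insert $f(y-h)\le f(y)-\langle g,h\rangle$ into the second-difference bound. It follows that $\langle g-g',h\rangle\le e+\beta|h|^{1+\nu}$. Take $h$ in the direction of $g-g'$ with length $e^{1/(1+\nu)}$. ∎

Fix a Borel optimal policy $(k_t^*,z_t^*)$. For a shadow state $o\in S_t$, let $k=k_t^*(o)$, draw $(A,B,u)\sim T_t(k)$, and put $o'=Ao+Bz_t^*(o)+u$. Starting from $U_{H+1}=0$, define
$$F_t^o(s,z)=R_t(s,k,z)+\mathbb E\,U_{t+1}^{o'}(As+Bz+u),\qquad U_t^o(s)=\max_{z\in Z}F_t^o(s,z).$$

**Lemma B.2.** *The functions $F_t^o$ and $U_t^o$ are regular. Moreover,*
$$F_t^o(s,z)\le Q_t(s,k_t^*(o),z),\qquad F_t^o(o,z_t^*(o))=U_t^o(o)=V_t(o).$$

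*Proof.* Use backward induction on $t$. The state $o'$ does not depend on $(s,z)$, so $F_t^o$ is concave. Its partial maximum $U_t^o$ is then concave too.

Maximizing over $z$ preserves Lipschitz bounds in $s$. It also preserves second-difference bounds, by using the maximizer for $s$ at $s\pm h$ as well. Since $\|A\|\le1$, these two constants for $U_t^o$ are $H-t+1$ and $2(H-t+1)$. Since $\|[A\ B]\|\le\sqrt2$, the function $F_t^o$ is $C$-Lipschitz, with second-difference constant at most $2+4H$.

The inequality follows from $U_{t+1}^{o'}\le V_{t+1}$, and it gives $U_t^o\le V_t$. At $(o,z_t^*(o))$ the successor state equals $o'$, where $U_{t+1}^{o'}(o')=V_{t+1}(o')$. This gives the equalities. ∎

### B.2 Analysis of Ascend

A run of Ascend is *advised with shadow $o$* if $k=k_t^*(o)$ and every sample replaces its guess by $k^*_{t+1}(o')$. Here $o'$ is computed from that sample's own draw, and the sample's recursive calls are advised with shadow $o'$.

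**Lemma B.3.** *Consider an advised run at level $\ell$, and write $F=F_t^o$ and $U=U_t^o$. For all fixed $x\in S_t$ and $z\in Z$,*
$$F(x,z)\le\mathbb E\Big[\frac1m\sum_{i=1}^mF(s,z^{i+1})+\langle q,x-s\rangle\Big]+\frac{|z-z^1|^2}{2\alpha_\ell m}+C\epsilon_\ell.\tag{2}$$
*With the default $z^1$ and $m$, the vector $\mathbb Eq$ is a $C\epsilon_\ell$-supergradient of $U$ at $s$, and $\mathbb E|q-\mathbb Eq|^2\le C\tau_\ell^2$.*

*Proof.* Use backward induction on $t$, for all levels at once. Let $y^i=(s,z^i)$, and let $g^i$ be the least-norm supergradient of $F$ at $y^i$.

**Step 1: the gradient estimate.** We claim that, given the first $i-1$ iterations, the mean of $\hat g^i$ is a $C\epsilon_\ell$-supergradient of $F$ at $y^i$, and its variance is at most $C\tau_\ell^2$. This is immediate for $t=H$.

For $t<H$, the levels telescope, so the mean is $r^i+\mathbb E[M^\top q_\ell]$. Given a sample's draw, the mean of $q_\ell$ is a $C\epsilon_\ell$-supergradient of $U_{t+1}^{o'}$ at $s'$, by induction. Averaging this inequality over the draw proves the claim about the mean.

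For the variance, let $g'$ be a supergradient of $U_{t+1}^{o'}$ at $s'$. Induction and Lemma B.1 give $\mathbb E|q_j-g'|^2\le C\tau_j^2$. Also $|g'|\le C$ and $\tau_0=1$. Hence $\mathbb E|q_j|^2\le C$ and $\mathbb E|q_j-q_{j-1}|^2\le C\tau_j^2$ for all $j\ge0$.

For $t=H-1$, the variance is therefore at most $C4^{-\nu\ell}=C\tau_\ell^2$. For $t\le H-2$, it is at most
$$C\sum_{j=0}^\ell 2^{-2\nu j}\,2^{-(2\nu+1)(\ell-j)}\le 2C\tau_\ell^2.$$
This proves the claim. By Lemma B.1, the error $\zeta^i=\hat g^i-g^i$ satisfies $\mathbb E|\zeta^i|^2\le C\tau_\ell^2$.

**Step 2: one iteration.** Write $\alpha=\alpha_\ell$ and $\Delta=z^{i+1}-z^i$. The projection inequality and Lemma B.1 give, respectively,
$$\langle\hat g_z^i,z-z^{i+1}\rangle\le\frac{|z-z^i|^2-|z-z^{i+1}|^2-|\Delta|^2}{2\alpha},$$
$$F(y^i)+\langle\hat g_z^i,\Delta\rangle\le F(y^{i+1})+\beta|\Delta|^{1+\nu}+|\zeta^i||\Delta|.$$
Considering $|\Delta|\le\rho_\ell$ and $|\Delta|>\rho_\ell$ separately shows that $\beta|\Delta|^{1+\nu}\le\beta\epsilon_\ell+|\Delta|^2/(4\alpha)$. Also $|\zeta^i||\Delta|\le\alpha|\zeta^i|^2+|\Delta|^2/(4\alpha)$. Adding these inequalities yields
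$$F(y^i)+\langle\hat g_z^i,z-z^i\rangle\le F(y^{i+1})+\frac{|z-z^i|^2-|z-z^{i+1}|^2}{2\alpha}+\beta\epsilon_\ell+\alpha|\zeta^i|^2.$$
By Step 1,
$$F(x,z)\le\mathbb E\big[F(y^i)+\langle\hat g_z^i,z-z^i\rangle+\langle\hat g_s^i,x-s\rangle\big]+C\epsilon_\ell.$$
Combine the last two displays, average over $i$, and use $\alpha\tau_\ell^2=\epsilon_\ell/(4\beta)$. This proves (2).

**Step 3: the slope.** With the defaults, $|z-z^1|\le1$ and $1/(2\alpha m)=2\beta\epsilon_\ell$. In (2), bound $F(s,z^{i+1})$ by $U(s)$ and maximize over $z$. This shows that $\mathbb Eq$ is a $C\epsilon_\ell$-supergradient of $U$ at $s$.

Let $y^\circ$ maximize $F$ on $\{s\}\times Z$. By optimality, some supergradient $g^\circ$ at $y^\circ$ satisfies $\langle g^\circ,y-y^\circ\rangle\le0$ on that set. Thus $g^\circ$ is an $e_i$-supergradient at $y^i$, where $e_i=\epsilon_\ell+U(s)-F(y^i)$.

Taking $(x,z)=y^\circ$ in (2), and using $e_1\le C$ and $1/m\le\epsilon_\ell$, gives $\frac1m\sum_{i=1}^m\mathbb Ee_i\le C\epsilon_\ell$. Since $2\nu/(1+\nu)\le1$, Lemma B.1 and Jensen's inequality give
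$$\mathbb E|q-g_s^\circ|^2\le\frac1m\sum_{i=1}^m\mathbb E\Big[2|\zeta^i|^2+Ce_i^{2\nu/(1+\nu)}\Big]\le C\tau_\ell^2.$$
The vector $g^\circ$ is deterministic, so this bounds the variance of $q$. ∎

### B.3 Upper bound in Theorem 5.2

**The list contains a good action.** We show that
$$\mathbb E\big[V_t(s)-\max_{\mathcal L}Q_t(s,\cdot)\big]\le C\epsilon.\tag{3}$$
All states visited satisfy $|s|\le2H$, so rewards and values are bounded by $C$. In step 1 of GAS, (3) holds because $Q_t$ is $C$-Lipschitz in $z$.

In step 2, take $o=s$ and a net point $z^1$ within $\delta$ of $z_t^*(s)$. Apply (2) with $x=s$ and $z=z_t^*(s)$. By concavity and Lemma B.2, an advised trial satisfies
$$\mathbb E\,Q_t(s,k,\bar z)\ge\mathbb E\,F_t^s(s,\bar z)\ge V_t(s)-C\epsilon.$$

Call a trial *correct* if all its guesses agree with the advice. Each guess agrees with conditional probability $1/K$, whatever has been drawn so far, and there are exactly $n$ guesses. Hence a trial is correct with probability $K^{-n}$, and conditionally on being correct it has the law of an advised trial. Some trial from $z^1$ is correct with probability at least $1-\epsilon$. Considering the first such trial proves (3).

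**Size of the list.** Let $n_h(\ell)$ be the number of guesses in a default run with $h=H-t$. Then $n_0=0$ and $n_1(\ell)\le2\cdot4^{(1+\nu)\ell}$. For $h\ge2$, induction gives
$$n_h(\ell)\le C\,4^\ell\sum_{j=0}^\ell2^{(2\nu+1)(\ell-j)}\,4^{(h-1+\nu)j}\le C\,4^{(h+\nu)\ell},$$
because $2(h-1+\nu)\ge2\nu+2$. Note that $4^{(H+\nu)\ell}=\epsilon_\ell^{-p}$.

In step 2 we have $\delta^2\ge\epsilon\ge4^{-\ell}$, so a trial uses at most $2\delta^24^\ell$ outer iterations. Therefore $n\le C\delta^2\epsilon^{-p}$. Also $X<1/\epsilon$ forces $b<d$, so $b=\lfloor\log_2K\rfloor$ and
$$n\log K\le Cd\min\{X,1\}\le C\Phi.$$
The logarithm of the size of the net is $0$ if $X\le1$. Otherwise it is at most $d\log(3\sqrt X)\le C\Phi$. In step 1 it is at most $d\log(3/\epsilon)\le C\Phi$. In all cases $|\mathcal L|\le\Lambda$, where $\log\Lambda=C(\log(K/\epsilon)+\Phi)$.

**Selection.** Suppose that the mean value returned by GAS$(t+1,s')$ is within $C\epsilon$ of $V_{t+1}(s')$ at every reachable $s'$. Given $\mathcal L$, each $\hat Q$ is an average of independent bounded variables, with bias at most $C\epsilon$. Hoeffding's maximal inequality gives $\mathbb E\max_{\mathcal L}|\hat Q-Q_t|\le C\epsilon$.

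Together with (3), this shows that $|\mathbb E\hat V-V_t(s)|\le C\epsilon$ and that the returned action loses at most $C\epsilon$ in expectation. At $t=H$ we have $\hat Q=Q_H$, so backward induction gives both statements for all $t$.

**Cost.** A trial makes at most $\epsilon^{-C}$ model calls. The cost $N_t$ of GAS$(t,\cdot)$ therefore satisfies
$$N_t\le\Lambda\big(\epsilon^{-C}+\lceil\epsilon^{-2}\log(2\Lambda)\rceil(1+N_{t+1})\big),\qquad N_{H+1}=0.$$
Replacing $\epsilon$ by $\epsilon/C$ changes $\Phi$ by at most a constant factor. Hence, for all $K\ge1$ and $d\ge0$,
$$\log N\le C(\log(K/\epsilon)+\Phi).\tag{4}$$
If $K\ge2$ and $d\ge1$, Bernoulli's inequality gives $\Phi\ge\log(1+\epsilon^{-p})\ge\log(1/\epsilon)$. The upper bound follows. ∎

### B.4 Hiding a bump

Let $\chi(x)=|x|^2$ for $|x|\le3$, and $\chi(x)=6|x|-9$ otherwise. This function is convex and 6-Lipschitz, and its gradient is 2-Lipschitz. For $v\in[-1,1]^D$ and $0<\delta\le1$, put
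$$f_v(x)=\frac{\delta^2}4\Big(1-\frac{|x-v|^2}{\delta^2}\Big)_+^2.$$
The function $f_v$ is continuously differentiable, 1-Lipschitz, and supported in $|x|\le2$. Inside its support, its Hessian has eigenvalues in $[-1,2]$. Hence $f_v-\chi$ is concave and 6-Lipschitz, with 3-Lipschitz gradient.

For $D\le d$, let $P_D:\mathbb R^d\to\mathbb R^D$ return the averages of $D$ disjoint groups of $\lfloor d/D\rfloor$ coordinates. Then $P_DZ=[-1,1]^D$ and $\|P_D\|\le\sqrt2$.

**Lemma B.4.** *Fix transitions and rewards $R_1,\dots,R_H$ that satisfy Definition 2.1. Suppose that*
$$\mathbb E[V_1(s_1)\mid k_0,z_0]=\mathrm{const}+\mu|P_Dz_0|^2,\qquad 400\epsilon\le\mu\le1/20.$$
*If a planner is $\epsilon$-accurate with $N$ calls for every admissible $R_0$, then $N+1\ge\frac34\big(\mu/(400\epsilon)\big)^{D/2}$.*

*Proof.* Let $\delta^2=16\epsilon/\mu$ and $R_0=\mu(f_v-\chi)(P_Dz)$. This reward is concave and $6\sqrt2\mu$-Lipschitz, and its second difference is at most $\mu\min\{17|h|,6|h|^2\}$. It is therefore admissible for every $\nu$. Now $Q_0=\mathrm{const}+\mu f_v(P_Dz)$, so any action with $|P_Dz-v|\ge\delta$ loses $4\epsilon$.

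Let $\mathcal V$ be a maximal $2\delta$-separated subset of $[-1,1]^D$. In our norm, a ball of radius $r$ has Lebesgue volume at most $(2\pi er^2)^{D/2}$. The balls of radius $2\delta$ around $\mathcal V$ cover the cube, so $|\mathcal V|\ge(5\delta)^{-D}$.

Draw $v$ uniformly from $\mathcal V$, and run the planner with $f_v$ replaced by $0$. The open $\delta$-balls around $\mathcal V$ are disjoint. Hence the images under $P_D$ of the planner's $N$ calls and its output all miss the ball around $v$ with probability at least $1-(N+1)/|\mathcal V|$.

On that event, the run on instance $v$ with the same randomness is identical, and it loses $4\epsilon$. The expected loss is at most $\epsilon$, so $N+1\ge\frac34|\mathcal V|$. ∎

### B.5 Lower bound in Theorem 5.2

**Construction.** Choose $\eta\in(0,1]$ with $b\eta^{-p}\le d$. Put $\rho=\eta^{1/(1+\nu)}$ and $\lambda=\eta/20$. Define
$$D_H=b,\qquad D_{H-1}=\lfloor\eta^{-2}\rfloor D_H,\qquad D_t=\lfloor\rho^{-2}\rfloor D_{t+1}\quad(t\le H-2).$$
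Since $p=2+2(H-1)/(1+\nu)$, we have $2^{-H}b\eta^{-p}\le D_0\le d$.

For $t<H$, let $x_t=P_{D_t}z_t$. Split $x_t$ into blocks $x_t^{(j)}$ of length $D_{t+1}$, and let $J$ be a fresh uniform block index. Because the norms are averaged, $\mathbb E|x_t^{(J)}|^2=|x_t|^2$. The transitions are
$$s_{t+1}=\frac\rho2\,x_t^{(J)}\quad(t\le H-2),\qquad s_H=\frac\eta2\big(x_{H-1}^{(J)}-\xi\big),$$
with $\xi$ independent and uniform on $[-1,1]^b$. Extracting one of $m$ blocks has operator norm $\sqrt m$, so $\|B\|\le1$. Also $A=0$ and $|u|\le1$.

Assign sign vectors $\sigma_k\in\{\pm1\}^b$ to the discrete actions so that all $2^b$ of them occur. Set $R_H=\frac15\langle\sigma_k,s\rangle$. For $1\le t<H$, write $a=H-t$ and $\bar x=2s/\rho$, and set
$$R_t(s,k,z)=-\lambda\,\chi\Big(\frac{a\bar x-(a+1)P_{D_t}z}{\sqrt{a(a+1)}}\Big).$$
The argument of $\chi$ is linear in $(s,z)$, with operator norm at most $3/\rho$. Thus $R_t$ is concave, with Lipschitz constant at most $18\lambda/\rho\le1$. Its second difference is at most
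$$\lambda\min\{36|h|/\rho,\ 18|h|^2/\rho^2\}\le36\lambda(|h|/\rho)^{1+\nu}\le2|h|^{1+\nu}.$$
So Definition 2.1 holds.

**The convex bonus.** We claim that, for $t<H$,
$$\mathbb E[V_{t+1}(s_{t+1})\mid z_t]=\lambda+\frac{\lambda|x_t|^2}{H-t}.\tag{5}$$
For $x\in[-1,1]$ and $\xi$ uniform on $[-1,1]$, we have $\mathbb E|x-\xi|=(1+x^2)/2$. The optimal last action matches the signs of $s_H$, which gives (5) for $t=H-1$.

Suppose that (5) holds for some $t\ge1$. At a reachable state, $\bar x=x_{t-1}^{(J)}$ lies in the cube. The argument of $\chi$ then has norm at most $1+\sqrt2<3$, so $\chi$ is quadratic there. Hence
$$Q_t=\lambda+\lambda\Big(\frac{|x_t|^2}a-\frac{|a\bar x-(a+1)x_t|^2}{a(a+1)}\Big)=\lambda+\lambda\Big(\frac{|\bar x|^2}{a+1}-|\bar x-x_t|^2\Big).$$
The choice $x_t=\bar x$ is feasible and optimal. Averaging over $J$ proves (5) for $t-1$.

**Choice of $\eta$.** Let $C_0=10^5H$, assume $\epsilon\le1/C_0$, and take
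$$\eta=\epsilon\max\{C_0,X^{1/p}\},\qquad X=b/(d\epsilon^p).$$
Then $\eta\le1$ and $b\eta^{-p}\le d$. By (5), Lemma B.4 applies with $\mu=\lambda/H$ and gives
$$\log\frac{4(N+1)}3\ge\frac{D_0}2\log\frac{e^2\eta}{C_0\epsilon}.$$
If $X\le C_0^p$, the right side equals $D_0$, and $D_0\ge c\,dX\ge c\Phi$. If $X>C_0^p$, then $D_0\ge2^{-H}d$ and the logarithm is at least $c\log(1+X)$. The right side is again at least $c\Phi$.

Finally, let $R_0$ be the indicator of one uniformly hidden discrete action, with all other rewards zero. This forces $N+1\ge(1-\epsilon)K$. Since $\Phi\ge\log(1/\epsilon)$, the two bounds give $\log N\ge c(\log K+\Phi)$ once $\epsilon_0$ is small enough. ∎

### B.6 Proofs of Theorem 5.4 and Corollary 5.5

Put $\eta=m^{-1/2}$, $\lambda=\eta/20$, $D_t=m^{H-t}$ and $x_t=P_{D_t}z_t$. Let $e_J\in\mathbb R^m$ be a fresh uniform coordinate vector, so $|e_J|=\eta$. With $\xi$ independent and uniform on $[-1,1]$, set
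$$s_{t+1}=\tfrac12(x_t,e_J)\quad(t\le H-2),\qquad s_H=\tfrac12(x_{H-1}-\xi e_J,\ e_J).$$
Here $A=0$, $B$ is deterministic with $\|B\|\le1$, and $|u|\le\eta$. Write $2s=(a,w)$, split $a$ into $m$ blocks, and let $\sigma_1=1$ and $\sigma_2=-1$. Define
$$R_t=-2\lambda\max_j\big\{|a^{(j)}-P_{D_t}z|-3(1-w_j)\big\}\qquad(1\le t<H),$$
$$R_H=2\lambda\min_j\big\{\sigma_ka_j+3(1-w_j)\big\}.$$
These rewards are concave, have Lipschitz constant at most $2\sqrt{42}\,\lambda/\eta<1$, and have absolute value at most $6\lambda$ at the origin.

At reachable states, $j=J$ attains both extrema. In the maximum, that term is nonnegative and the others are negative. In the minimum, that term is at most $2$ and the others are at least $2$.

As before, $\mathbb E[V_H\mid z_{H-1}]=\lambda(1+|x_{H-1}|^2)$. The function $\lambda|x|^2$ is $2\lambda$-Lipschitz on the cube. So, by induction, at each intermediate step it is optimal to take $x_t=x_{t-1}^{(J)}$ and pay no penalty. This gives
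$$\mathbb E[V_1\mid z_0]=\lambda(1+|x_0|^2).$$
For $\epsilon=10^{-5}\eta$ we have $\lambda/(400\epsilon)=12.5>e^2$. Lemma B.4 with $\mu=\lambda$ and $D=m^H$ proves Theorem 5.4. ∎

For the corollary we use a result of Berman & Karpinski (1999): for some constant $\kappa>0$, it is NP-hard to find a cut of a 3-regular graph whose fraction of cut edges is within $\kappa$ of the maximum.

Given such a graph on $n$ vertices, use the construction above with $m=2$ and $n\le d=2^H<2n$. Let $Gz$ be the vector with entry $(z_i+z_j)/2$ for each edge $ij$. Set $R_0=-\lambda\chi(\sqrt{n/d}\,Gz)$, which is admissible because $\|\sqrt{n/d}\,G\|\le1$.

Let $f(z)$ be the average of $(z_i-z_j)^2/4$ over the edges. Since the graph is regular, $|Gz|^2+f(z)=\frac1n\sum_{i\le n}z_i^2$. Therefore
$$Q_0=\lambda\Big(1+\frac nd f(z)+\frac1d\sum_{i>n}z_i^2\Big).$$
An $\epsilon$-optimal action thus maximizes $f$ to within $2\epsilon/\lambda$. Since $f$ is convex, the coordinates can be rounded to $\pm1$ one at a time without decreasing it. At a sign vector, $f$ is the fraction of cut edges. Taking $\epsilon=\kappa\lambda/2$ completes the reduction. ∎

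### B.7 Proof of Theorem 5.6

In this proof, constants may also depend on $K$ and $d$.

**Lower bound.** For $t\le H-2$, let $s_{t+1}=(s_t/2,z_t)$. Then $x=(z_0,\dots,z_{H-1})$, viewed as a vector in $\mathbb R^{dH}$, is a linear function of $(s_{H-1},z_{H-1})$.

Let $s_H=c(x_J-\xi)$, with $J$ a uniform coordinate and $\xi$ uniform on $[-1,1]$. Set $R_H=(-1)^ks$ and $R_{H-1}=\frac c2(f_v-\chi)(x)$, and let all other rewards vanish. For small $c$, the instance is $\nu$-concave. With an optimal last action, the expected return is $\frac c2(1+f_v(x))$.

Take $\delta^2=32\epsilon/c$, and draw $v$ uniformly from a grid in the cube with spacing $2\delta\sqrt{dH}$. The grid has $\Gamma=\Theta(\epsilon^{-dH/2})$ points, and their open $\delta$-balls are disjoint.

In the run without a bump, the calls meet the ball around $v$ with probability at most $N/\Gamma$. The first coordinate of the output is within $\delta\sqrt{dH}$ of $v_1$ with probability $O(\delta)$. If neither happens, the planner loses $4\epsilon$ on instance $v$. Hence $N/\Gamma+O(\delta)\ge3/4$.

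**Upper bound.** Draw $n=\lceil\epsilon^{-2}\log^2(1/\epsilon)\rceil$ triples from each $T_t(k)$, and consider the empirical model. Along each of its $(Kn)^t$ paths of discrete actions and draws, $s_t$ is an affine function of the earlier parameters. These functions are independent of the draws for step $t$.

Apply Hoeffding's inequality to $V_{t+1}$, with a union bound over paths, discrete actions and an $\epsilon$-net of $Z^{t+1}$. With probability at least $1-\epsilon$, the empirical and true expectations differ by at most $C\epsilon$ at all of these states and all actions. By backward induction, the empirical $Q_0$ is then uniformly within $C\epsilon$ of the true one.

To compute the empirical $Q_0$ to within $C\epsilon$, it suffices to approximate the following uniformly, for each path and each $k$:

- the reward $R_t$ as a function of $(z_0,\dots,z_t)$, for $t<H$;
- the quantity $\max_{z_H}R_H$ as a function of $(z_0,\dots,z_{H-1})$.

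Each of these $O(n^H)$ functions has the form $\phi(x)=\max_{z\in Z}\psi(x,z)$, where $x$ ranges over a cube of dimension at most $dH$. The function $\psi$ is concave and $C$-Lipschitz, and one call returns its value and a supergradient.

For each $y$ in a $\sqrt\epsilon$-net of a ball of sufficiently large constant radius, run $\lceil\epsilon^{-2}\rceil$ steps of projected supergradient ascent on $\Psi_y=\psi-\frac12|x-y|^2$. Let $L_y$ be the average of the tangent planes of $\psi$ at the iterates. Then $L_y\ge\psi$, and the regret bound for projected ascent gives, on the whole domain,
$$L_y(x,z)-\tfrac12|x-y|^2\le\max\Psi_y+C\epsilon.$$
Given $x$ and a supergradient $g$ of $\phi$ at $x$, choose $y$ in the net with $|x-g-y|\le\sqrt\epsilon$. Strong concavity gives
$$\max\Psi_y\le\phi(x)-\tfrac12|x-y|^2+\epsilon/2.$$
Thus $\min_y\max_zL_y(x,z)$ lies in $[\phi(x),\phi(x)+C\epsilon]$.

The total number of calls is $O(n^H\epsilon^{-dH/2-2})$, and solving the approximate model needs no further calls. Rescaling $\epsilon$ by a constant completes the proof. ∎

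### B.8 Proof of Proposition 5.3

If $K=1$ or $d=0$, then $\Phi=0$ and (4) gives the claim.

In the remaining case, let $\sigma=\epsilon/(8H^2)$. One draw for each $(t,k)$ defines a deterministic model whose successors are within $2\sigma$ of the true ones. Its value at step $t$ is $(H-t+1)$-Lipschitz. Hence its $Q_0$ differs from the true one by at most $\sigma H(H+1)\le\epsilon/4$.

For each of the $K^{H+1}$ discrete sequences, the return of this model is concave and $\mathrm{poly}(H)$-Lipschitz on $Z^{H+1}$. Projected supergradient ascent maximizes it to within $\epsilon/2$ using $\mathrm{poly}(H/\epsilon)$ calls. The first action of the best plan found is $\epsilon$-optimal in the true model. ∎
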